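# Risk-Sensitive Execution with a Deadline: Sharp CVaR Asymptotics under Power-Law Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

A trader sells a single asset whose price is a driftless arithmetic Brownian motion. She pays an impact cost proportional to the $p$-th power of her trading rate and minimizes the conditional value-at-risk (CVaR) of the implementation shortfall at a level $q\in(0,1)$. For $p=2$ and no deadline, Min, Moallemi and Maglaras (2022) found the value in closed form. We extend their formula to every $p>1$ and determine, to leading order, what a distant deadline $T$ adds to it. The extra cost is asymptotic to a positive multiple of $T^{-\alpha}$, with $\alpha$ explicit. For linear impact, $\alpha=(1+\sqrt7)/2$.

We also settle the admissibility question left open in that work. The candidate optimal feedback is not admissible, and the problem without a deadline has no minimizer. The feedback finishes in finite time with probability exactly $1-q$, and its total cost is almost surely constant. For distant deadlines we give a sell-only policy that finishes on time and whose excess cost has the optimal order $T^{-\alpha}$.

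The proof encloses the cost of the deadline between a primal gap and a dual gap. These satisfy opposite mean-value inequalities along one diffusion, and convexity forces them to agree asymptotically.

## 1. Introduction

A trader who unwinds a large position pays for speed through market impact and for delay through exposure to the price. Almgren and Chriss (2000) balanced these costs over deterministic schedules, and Almgren (2003) did so for power-law impact. Lorenz and Almgren (2011) showed that reacting to prices improves the mean-variance trade-off. For expected utility and an infinite horizon, optimal adaptive policies were characterized by Schied and Schöneborn (2009) and, for baskets, by Schöneborn (2016). Cheng, Fu and Xia (2024) study the passage from finite to infinite horizons for an expected-cost criterion.

A CVaR objective is usually handled by enlarging the state. One can add the running cost, using the formula of Rockafellar and Uryasev (2002), as in Bäuerle and Ott (2011) and Miller and Yang (2017). Alternatively, one can add a dual variable, as in Chow et al. (2015), Pflug and Pichler (2016), and Backhoff-Veraguas and Tangpi (2020). On finite horizons, Moazeni, Coleman and Li (2016) compute mean-CVaR execution rules by simulation. Hu, Pesenti and Shi (2026) give existence, duality and an algorithm for CVaR-constrained portfolio choice.

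The closest work is that of Min, Moallemi and Maglaras (2022), henceforth MMM. For linear impact and an infinite horizon, their Theorem 5 identifies $q$ times the minimal CVaR as
$$
(3/4)^{2/3}\sigma^{2/3}\eta^{1/3}|x|^{4/3}\varphi(q),\qquad \varphi^2\varphi''=-q,\quad \varphi(0)=\varphi(1)=0. \tag{1}
$$
Here $x$ is the position, $\sigma$ the volatility and $\eta$ the impact coefficient. They derive a candidate optimal feedback but leave its admissibility open, and they conjecture that it finishes in finite time with probability at least $1-q$. For finite horizons they suggest numerical methods. We know of no later work that resolves these points.

**This paper.** We allow any impact exponent $p>1$ and a deadline $T$. Theorem 1 gives a two-term expansion of the value for large $T$, uniformly in the quantile level over a stated range. For $p=2$ the first term is (1). The second term has an explicit exponent, a profile in $q$ that solves a linear ODE, and a constant that depends only on $p$. We characterize this constant through a normalized control problem but do not evaluate it in closed form.

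**Practical contributions.** First, under linear impact a distant deadline costs an adaptive trader an amount of order $T^{-1.82\ldots}$, whereas it costs a static trader exponentially little.

Second, the infinite-horizon value is never attained (Theorem 2). In bad scenarios the candidate feedback waits for losses to reverse, as a doubling strategy does.

Third, it matters how this feedback is terminated. The CVaR of the truncated policies constructed by MMM tends to infinity as the truncation is removed (Proposition 5). Theorem 3 gives a termination rule whose error has the optimal order.

**Mathematical contributions.** The Hamilton–Jacobi–Bellman (HJB) equation in the quantile variable, and the idea of separating it, are due to MMM. Our verification step is the convexity argument behind the stochastic maximum principle (Bismut, 1973). The new step is to propagate a primal and a dual error along the same inadmissible feedback process and to compare them in a boundary layer at $q=1$. This yields the exact asymptotic constant without any regularity theory for the finite-horizon equation. The proofs do not assume the theorems of MMM.

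**Organization of paper.** §2 states the problem and §3 develops the dynamic programming tools. §4 contains the main results, and §5 compares policies. All deferred proofs are in the appendix.

## 2. Problem

We work on Wiener space, with coordinate process $W$ and its augmented filtration $(\mathcal F_t)$.

### 2.1 Model

Fix $p>1$ and $\sigma,\eta>0$. A progressively measurable selling rate $\pi$ determines the position, impact cost, trading gain and shortfall:
$$
X_t=x-\int_0^t\pi_s\,ds,\qquad I_t=\frac\eta p\int_0^t|\pi_s|^p\,ds,\qquad M_t=\sigma\int_0^tX_s\,dW_s,\qquad C_t=I_t-M_t .
$$
Linear impact is $p=2$, and square-root impact is $p=3/2$.

**Admissible strategies.** Let $\Pi_\infty(x)$ consist of the policies for which $\mathbb EI_\infty<\infty$, $\mathbb E\sup_t|X_t|<\infty$, $X_t\to0$ almost surely, and $M$ is a uniformly integrable martingale.

For $T<\infty$, let $\Pi_T(x)$ be the subset on which $X_t=0$ for $t\ge T$. For a policy that finishes by $T$, the condition $\mathbb EI_T<\infty$ implies the others, by the Hölder and Burkholder–Davis–Gundy (BDG) inequalities. Thus $\Pi_T(x)$ is a closed affine subspace of $L^p(\Omega\times[0,T])$.

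MMM take $p=2$ and require $\mathbb EI_\infty^2<\infty$, $\mathbb E\int_0^\infty X_t^2dt<\infty$, and that $|X|$ stay below a fixed bound, which is at least $|x|$. Their class is contained in $\Pi_\infty(x)$.

### 2.2 Execution with a scaled CVaR objective

Throughout, $q\in(0,1)$. Following MMM, we multiply CVaR by $q$. The Rockafellar–Uryasev formula then reads
$$
\operatorname{S-CVaR}_q[C]=q\operatorname{CVaR}_q[C]=\min_{c\in\mathbb R}\{\mathbb E(c+C)^+-qc\}.
$$
For $T\in(0,\infty]$, define
$$
V_T(x,q)=\inf_{\pi\in\Pi_T(x)}\operatorname{S-CVaR}_q[C_\infty],\qquad U_T(x,c)=\inf_{\pi\in\Pi_T(x)}\mathbb E(c+C_\infty)^+ .
$$
The function $U_T$ is finite and jointly convex, and $V_T(x,q)=\inf_c\{U_T(x,c)-qc\}$.

For $x\ne0$, the natural time scale is
$$
t_0=(\eta|x|^{p-1}/\sigma)^{2/(2p-1)} .
$$
Measuring position in units of $x$, time in units of $t_0$ and money in units of $\sigma|x|\sqrt{t_0}$ reduces the problem to $x=\sigma=\eta=1$. Except in Theorem 1 and Proposition 5, we therefore set $\sigma=\eta=1$ and consider an initial position $x>0$. The letter $A$ denotes positive constants that depend only on $p$ and may change from line to line.

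## 3. CVaR Dynamic Programming and Duality

### 3.1 A separable solution of the HJB equation

Set
$$
r=\frac p{p-1},\quad n=\frac{2p-2}{2p-1},\quad m=1+\frac n2,\quad \nu=2(1-n),\quad \rho_1=\frac{p}{(2p-1)(3p-2)} .
$$
We will use the relations
$$
(r+1)n=2,\quad (r-1)n=\nu,\quad (p-\tfrac12)n=p-1,\quad m+(p-1)n=p,\quad \rho_1=\frac{rn(1-n)}{2m}<1-n .
$$

Taliaferro (1979) proved the following. If $\lambda>0$, and $\phi$ is positive and continuous on $(0,1)$ with $\int_0^1t(1-t)\phi(t)\,dt<\infty$, then $y''+\phi y^{-\lambda}=0$ has a positive solution on $(0,1)$ that vanishes at both ends. Hence there is a positive, strictly concave $\varphi$ with
$$
\varphi^r\varphi''=-q^{r-1},\qquad \varphi(0)=\varphi(1)=0. \tag{2}
$$
It is unique by the maximum principle. Define
$$
v=\Big(\frac r{2m^r}\Big)^{1/(r+1)}\varphi,\qquad h=\Big(\frac q{mv}\Big)^{r-1},\qquad \rho=\frac r{2m}\,\frac{q^{r-1}}{\varphi^{r+1}},\qquad V^\star(x,q)=|x|^mv(q).
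$$
Then $v''=-rh/(2mv)$ and $\rho=(v'')^2/h$. Substitution shows that, for $x>0$,
$$
\min_\pi\Big\{\frac qp|\pi|^p-V^\star_x\pi\Big\}+\max_\gamma\Big\{\frac12V^\star_{qq}\gamma^2-x\gamma\Big\}=0. \tag{3}
$$
The optimizers are
$$
f(x,q)=\frac{x}{\theta(x,q)},\qquad g(x,q)=\frac{x^{-n/2}}{v''(q)},\qquad\text{where }\theta(x,q)=x^nh(q).
$$
Thus $\theta$ is the time needed to sell the position at the current rate. The associated generator is
$$
\mathcal L=-f\partial_x+\tfrac12g^2\partial_{qq}=g^2\big(\tfrac12\partial_{qq}-\rho\,x\partial_x\big). \tag{4}
$$

**Proposition 1 (Boundary behavior).**

(i) *As $q\downarrow0$, $\ \varphi'(q)\sim\varphi(q)/q\sim((r+1)\log(1/q))^{1/(r+1)}$.*

(ii) *As $y=1-q\downarrow0$, with $b^{r+1}=1/(n(1-n))$,*
$$
\varphi\sim by^n,\qquad \varphi'\sim-nby^{n-1},\qquad \rho=\rho_1y^{-2}\big(1+O(y^{1-n})\big).
$$
*The function $h$ increases from $0$ to $\infty$. As $y\downarrow0$, $y^\nu h$ has a finite positive limit, and*
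$$
-v'/\sqrt h\ \to\ c_*:=\sqrt{p(2p-1)/(3p-2)} .
$$

(iii) *For each $a>0$, the equation $\psi''=2a\rho\psi$ has a positive solution $\psi_a$ with $\psi_a(0+)=0$, unique up to a constant factor. It is convex and increasing. Moreover $y^{\mu_a}\psi_a$ has a finite positive limit as $y\downarrow0$, where $\mu_a>0$ solves $\mu_a(\mu_a+1)=2a\rho_1$.*

### 3.2 The feedback process

Define the convex function
$$
U^\star(x,c)=\max_{q\in[0,1]}\{V^\star(x,q)+qc\}.
$$
By Proposition 1, $v'$ is a decreasing bijection from $(0,1)$ onto $\mathbb R$. **We identify $(x,q)$ with the point $z=(x,c)$, where $c=-x^mv'(q)$.** The tangent plane of $U^\star$ at $z$ is
$$
\ell_z(x',c')=V^\star(x,q)+V^\star_x(x,q)(x'-x)+qc' .
$$
Since the maximizing $q$ is unique and interior,
$$
c^+<U^\star(z)\le c^++x^m\|v\|_\infty . \tag{5}
$$

Consider the system
$$
dX_t=-f(X_t,Q_t)\,dt,\qquad dQ_t=g(X_t,Q_t)\,dW_t,\qquad (X_0,Q_0)=(x,q). \tag{6}
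$$
Its coefficients are smooth on $(0,\infty)\times(0,1)$. It has a unique strong solution up to $\zeta=\lim_j\zeta_j$, where
$$
\zeta_j=j\wedge\inf\{t:X_t\le1/j\text{ or }Q_t\notin(1/j,1-1/j)\}<\zeta .
$$
Let $\pi^\star_t=f(X_t,Q_t)$ before $\zeta$ and $\pi^\star_t=0$ afterwards, and let $C^\star$ be its cost. For $p=2$ this is the candidate policy of MMM. Write $Y_t=-X_t^mv'(Q_t)$, $Z_t=(X_t,Y_t)$ and $\theta_t=\theta(X_t,Q_t)$.

**Proposition 2 (Paths of the feedback).** *Almost surely, $Y_t=c+C^\star_t$ for $t<\zeta$, and $Z_t\to(0,0)$ as $t\uparrow\zeta$. With probability $1-q$ we have $Q_t\to0$ and $\zeta<\infty$. With probability $q$ we have $Q_t\to1$ and $\zeta=\infty$.*

In particular, $Q_t$ can be read off from the position and the realized cost. At a given position, a lower realized cost gives a lower $Q_t$ and faster selling.

The next result compares any other policy with $\pi^\star$. For $\pi>0$, put
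$$
B(\pi',\pi)=\frac{|\pi'|^p-\pi^p}{p}-\pi^{p-1}(\pi'-\pi)\ \ge0 .
$$

**Proposition 3 (Tangent-plane inequality).** *Let $z'=(x',c')\in\mathbb R^2$. Let $\pi'$ be a policy started at $x'$ with $\mathbb EI'_{\zeta_j}<\infty$, and put $Z'=(X',Y')=(X',c'+C')$. For every stopping time $\tau\le\zeta_j$,*
$$
\mathbb E\,\ell_{Z_\tau}(Z'_\tau)=\ell_z(z')+\mathbb E\int_0^\tau Q_tB(\pi'_t,\pi^\star_t)\,dt. \tag{7}
$$
*If $\pi'\in\Pi_\infty(x')$, then*
$$
\mathbb E(c'+C'_\infty)^+\ge\ell_z(z')+\mathbb E\int_0^\zeta Q_tB(\pi'_t,\pi^\star_t)\,dt. \tag{8}
$$

### 3.3 Dynamic programming for the cost of a deadline

Define the primal and dual gaps
$$
D_T^+(z)=U_T(z)-U^\star(z),\qquad D_T^-(z)=\inf_{z'\in\mathbb R^2}\{U_T(z')-\ell_z(z')\}.
$$
Restricting the infimum to $x'=x$ gives $V_T-V^\star$. Together with (8), this yields
$$
0\le D_T^-(z)\le V_T(x,q)-V^\star(x,q)\le D_T^+(z). \tag{9}
$$

For $T<\infty$, we measure the distance to the deadline by
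$$
R=\frac{T}{x^n+\theta(x,q)} .
$$
For $0<u<R$, define the switching time and the switching event
$$
\tau=\zeta\wedge\inf\{t<\zeta:\ u\theta_t\ge T-t\},\qquad \mathcal E=\{\tau<\zeta\}. \tag{10}
$$
On $\mathcal E$ we have $T-\tau=u\theta_\tau>0$. Off $\mathcal E$ we have $\zeta\le T$, so the feedback finishes on time.

**Proposition 4 (Mean-value inequalities).** *Under $\pi^\star$ we have $\mathbb EI_\tau<\infty$ and $\mathbb E[U^\star(Z_\tau);\mathcal E]=U^\star(z)$. Moreover,*
$$
D_T^+(z)\le\mathbb E[D^+_{T-\tau}(Z_\tau);\mathcal E],\qquad D_T^-(z)\ge\mathbb E[D^-_{T-\tau}(Z_\tau);\mathcal E]. \tag{11}
$$

## 4. Optimal Solution

### 4.1 Minimal CVaR cost

Let $\mu$ be the positive root of
$$
\mu(\mu+1)=2\rho_1\big(p+(p-1)\mu\big),
$$
and set
$$
\alpha=p-1+(p-\tfrac12)\mu,\qquad a=p+(p-1)\mu=m+n\alpha .
$$
Then $\mu_a=\mu=\nu(\alpha+1-p)$. By Proposition 1 we may normalize $\psi=\psi_a$ so that
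$$
\chi(q):=h(q)^{\alpha+1-p}/\psi(q)\to1\qquad(q\uparrow1).
$$
Put $\Psi(x,q)=x^a\psi(q)$. By (4), $\mathcal L\Psi=0$.

**Theorem 1 (Value function).** *Let $p>1$, $\sigma,\eta>0$, $x\ne0$ and $q\in(0,1)$.*

(a) *Without a deadline, $V_\infty(x,q)=\sigma|x|\sqrt{t_0}\,v(q)$.*

(b) *There is a constant $K\in(0,\infty)$, depending only on $p$, such that*
$$
V_T(x,q)=\sigma|x|\sqrt{t_0}\,\Big[v(q)+\big(K+o(1)\big)\,\psi(q)\Big(\frac{t_0}T\Big)^{\alpha}\Big].
$$
*For fixed $p$, the $o(1)$ term tends to zero as $(1-q)^\nu T/t_0\to\infty$, uniformly in $x,q,\sigma,\eta$.*

(c) *In the units $\sigma=\eta=1$,*
$$
K=\lim_{u\to\infty}u^\alpha\Big(\inf\{\mathbb EI_u:\ \pi\in\Pi_u(1),\ M_u\le c_*\text{ a.s.}\}-\frac1{3p-2}\Big).
$$

For $p=2$, part (a) is (1). The two standard impact laws give these exponents:

| Impact | $p$ | $\alpha$ |
|---|---|---|
| linear | $2$ | $(1+\sqrt7)/2\approx1.823$ |
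| square-root | $3/2$ | $(3+\sqrt{409})/20\approx1.161$ |

### 4.2 Adaptive liquidation strategies

For $T<\infty$ a minimizer exists. Indeed, the objective is convex and continuous on a closed affine subspace of $L^p$, and it dominates $q\,\mathbb EI_T$. Existence fails when the deadline is removed.

**Theorem 2 (No optimal policy without a deadline).** *Let $p>1$, $x>0$ and $q\in(0,1)$.*

(a) *The feedback $\pi^\star$ finishes in finite time with probability exactly $1-q$. Its total cost equals $x^mv'(q)$ almost surely, and $\pi^\star\notin\Pi_\infty(x)$.*

(b) *If $\pi^i\in\Pi_\infty(x)$ and $\operatorname{S-CVaR}_q[C^i_\infty]\to V_\infty(x,q)$, then $C^i_\infty\to x^mv'(q)$ in probability and $\operatorname{Var}C^i_\infty\to\infty$.*

(c) *No policy in $\Pi_\infty(x)$ attains $V_\infty(x,q)$.*

For $q$ near $1$ we have $v'(q)<0$, so $\pi^\star$ earns a sure profit from a martingale price. Part (a) is consistent with the sharp peak at the value-at-risk in the simulated cost distributions of MMM.

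To obtain a usable policy, we end the feedback with a rule that keeps the remaining trading gain below a prescribed level.

**Lemma 1 (Finishing rule).** *Let $x,c,S>0$ and $N_t=c-M_t$. Until the position vanishes, sell at the rate*
$$
\pi_t=\frac{X_t}{S-t}+\frac{pX_t^3}{N_t^2}. \tag{12}
$$
*This defines a policy in $\Pi_S(x)$ with $M_S\le c$ and*
$$
\mathbb EI_S\le A\big(x^pS^{1-p}+x^{3p-2}c^{2-2p}\big).
$$

**Theorem 3 (A policy of optimal order).** *There are constants $R_0>u_0>1$, depending only on $p$, such that the following holds whenever $R\ge R_0$. Let $\hat\pi$ follow $\pi^\star$ up to the time (10) with $u=u_0$. On $\mathcal E$, let it then follow (12) with $(x,c,S)=(X_\tau,Y_\tau,T-\tau)$. Then $\hat\pi\in\Pi_T(x)$, it never buys, and its cost $\hat C$ satisfies*
$$
A^{-1}\Psi(x,q)T^{-\alpha}\ \le\ V_T-V_\infty\ \le\ \operatorname{S-CVaR}_q[\hat C_\infty]-V_\infty\ \le\ A\Psi(x,q)T^{-\alpha}.
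$$
*For $p=2$, the policy $\hat\pi$ is also admissible in the sense of MMM.*

The last statement shows that the class used by MMM has the same infimum as $\Pi_\infty(x)$. Theorem 2 therefore applies to their formulation as well.

## 5. Cost Analysis: Deadlines and Truncation

Let $p=2$. The best deterministic schedule without a deadline has the form $xe^{-t/t_1}$, as MMM show. The schedule $x(e^{-t/t_1}-e^{-T/t_1})/(1-e^{-T/t_1})$ meets the deadline, and it changes the mean and variance of the Gaussian cost by exponentially small amounts. The power law in Theorem 1 is therefore an effect of adaptivity.

MMM approximate their feedback by coupled policies $\pi^{(j)}$. These follow (6) until $X\le1/j$ or $Q\notin(1/j,1-1/j)$, and then sell at the rate $X_t/j$.

**Proposition 5 (Exponential termination fails).** *Let $p=2$, $\sigma,\eta,x>0$ and $q\in(0,1)$. The costs of $\pi^{(j)}$ satisfy $\operatorname{CVaR}_q[C^{(j)}_\infty]\to\infty$ as $j\to\infty$.*

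This does not contradict Theorem 6 of MMM. That theorem evaluates each trading policy against the adversary to which it is coupled, whereas CVaR evaluates one fixed policy against all adversaries.

---

**Organization of appendix.** Appendix A proves Propositions 1–4. Appendix B proves Lemma 1 and Theorem 3, then Theorem 1, and then Theorem 2. Appendix C proves Proposition 5.

## A. Proofs for §3

### Proof of Proposition 1

*Claim (i).* By strict concavity, $w=\varphi/q$ is strictly decreasing, and $0\le q\varphi'\le\varphi$ near $0$. Since $(\varphi-q\varphi')'=w^{-r}$,
$$
0\le w-\varphi'=\frac1q\int_0^qw^{-r}\le w^{-r}.
$$
If $w$ were bounded, then $\varphi''=-w^{-r}/q$ would force $\varphi'(0+)=\infty$, contradicting $\varphi'\le w$. So $w\to\infty$ and $\varphi'\sim w$. Finally,
$$
\frac{d(\varphi')^{r+1}}{d\log(1/q)}=(r+1)(\varphi'/w)^r\to r+1 .
$$

*Claim (ii).* Near $1$ we have $\varphi'<0$. Equation (2) gives
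$$
\tfrac{r-1}2(\varphi'^2)'=q^{r-1}(\varphi^{1-r})' .
$$
By l'Hôpital's rule, $\frac{r-1}2\varphi'^2\sim\varphi^{1-r}$. Hence $(\varphi^{1/n})'\to-b^{1/n}$, which gives the stated equivalents of $\varphi$ and $\varphi'$.

Now integrate the displayed identity by parts and use $\varphi^{1-r}\asymp y^{-\nu}$:
$$
\tfrac{r-1}2\varphi'^2=q^{r-1}\varphi^{1-r}+O\Big(1+\int_{1/2}^q\varphi^{1-r}\Big)=\varphi^{1-r}\big(1+O(y^{1-n})\big).
$$
The last step holds because $1-n<\min(1,\nu)$. Thus $\varphi=by^n(1+O(y^{1-n}))$. The statements about $\rho$, $h$ and $c_*$ follow by substitution, together with (i) and the monotonicity of $w$.

*Claim (iii).* For $j>2$, take a solution that vanishes at $1/j$ with positive slope. It is convex and increasing on $[1/j,1)$. Normalize it to equal $1$ at $1/2$. It then lies between $0$ and $2q$ on $[1/j,1/2]$.

The solution space is two-dimensional, so a subsequence converges to a nonzero, nonnegative, convex solution that vanishes at $0$. This solution is positive on $(0,1)$, since an interior zero would be a double zero. Uniqueness follows from the maximum principle.

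Put $\omega=y\psi_a'/\psi_a>0$ and $s=\log(1/y)$. Then
$$
\frac{d\omega}{ds}=2a\rho y^2-\omega-\omega^2=-(\omega-\mu_a)(1+\omega+\mu_a)+O(e^{-(1-n)s}).
$$
Since $1+\omega+\mu_a>1$, variation of constants gives $\omega-\mu_a=O(e^{-(1-n)s})$. Therefore $\log\psi_a-\mu_as$ converges. ∎

### Proof of Proposition 2

Equation (3) reads $qf^p/p+\mathcal LV^\star-xg=0$. When we differentiate it, the terms containing derivatives of $f$ and $g$ vanish by the first-order conditions $V_x^\star=qf^{p-1}$ and $gV^\star_{qq}=x$. Thus
$$
\mathcal LV^\star=xg-qf^p/p,\qquad \mathcal LV^\star_x=g,\qquad \mathcal LV^\star_q=-f^p/p. \tag{13}
$$
Since $Y=-V^\star_q(X,Q)$, Itô's formula gives $dY=(f^p/p)\,dt-X\,dW=dC^\star$.

Introduce the clock $ds=g^2\,dt/(Q^2(1-Q)^2)$ and the process $L=\log(Q/(1-Q))$. For a Brownian motion $\widetilde W$ in this clock,
$$
dL=d\widetilde W_s+(Q-\tfrac12)\,ds,\qquad d\log X=-\rho(Q)Q^2(1-Q)^2\,ds,\qquad \frac{dt}{ds}=X^nQ^2(1-Q)^2v''(Q)^2 .
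$$
By Proposition 1, $\rho(q)q^2(1-q)^2$ is bounded. If $s(\zeta)$ were finite, the path $(X,Q)$ would therefore stay in a compact subset of $(0,\infty)\times(0,1)$. Then $\zeta=\infty$ and $ds/dt$ would be bounded away from zero, a contradiction. So $s(\zeta)=\infty$.

The bounded martingale $Q$ converges, and its quadratic variation $\int Q^2(1-Q)^2ds$ is finite. Its limit thus lies in $\{0,1\}$ and equals $1$ with probability $q$. Accordingly, $L/s\to\pm\frac12$.

*Case $Q\to1$.* Here $1-Q=e^{-s/2+o(s)}$ and $X=e^{-\rho_1s+o(s)}$. By Proposition 1(ii) and $m\rho_1=(2-n)(1-n)/2$,
$$
Y=e^{-(1-n)^2s/2+o(s)},\qquad \frac{dt}{ds}=e^{(1-n-n\rho_1)s+o(s)} .
$$
Since $\rho_1<1-n$, we get $Z\to0$ and $\zeta=\infty$.

*Case $Q\to0$.* Proposition 1(i) gives $w(Q)^{r+1}\sim s/n$, so $\rho(Q)Q^2\sim rn/(2ms)$. Hence
$$
X^m=s^{-rn/2+o(1)},\qquad |Y|=s^{-(r-1)n/2+o(1)},\qquad \frac{dt}{ds}=O\big(w(Q)^{-2r}\big)=O(s^{-(2-n)}).
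$$
Since $r>1$ and $n<1$, we get $Z\to0$ and $\zeta<\infty$. ∎

### Proof of Proposition 3

Put $\lambda=V_x^\star(X,Q)=Qf^{p-1}$, so that $\ell_Z(Z')=V^\star(X,Q)+\lambda(X'-X)+QY'$. By (13), the drifts of these three terms are
$$
Xg-Qf^p/p,\qquad g(X'-X)-\lambda(\pi'-f),\qquad Q|\pi'|^p/p-gX' .
$$
Their sum is $QB(\pi',f)$.

On $[0,\zeta_j]$, the stochastic integrand is bounded by a constant times $1+|X'|+|Y'|$. The supremum of this quantity over $[0,\zeta_j]$ is integrable, and $\zeta_j\le j$. By BDG the stochastic integral is a martingale, which proves (7).

Next,
$$
\ell_Z(Z')=(1-m)V^\star(X,Q)+\lambda X'+QY'\le\lambda|X'|+(Y')^+ .
$$
Let $\pi'$ be admissible. By Proposition 2, $\lambda_{\zeta_j}\to0$ boundedly, so $\mathbb E[\lambda_{\zeta_j}|X'_{\zeta_j}|]\to0$. Also $Y'$ is a uniformly integrable submartingale, so $\mathbb E(Y'_{\zeta_j})^+\le\mathbb E(Y'_\infty)^+$. Taking $\tau=\zeta_j$ in (7) and letting $j\to\infty$ gives (8). ∎

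### Proof of Proposition 4

*Integrability.* The function $(-v')^+/\sqrt h$ is bounded. So on $[0,\tau)$,
$$
Y_t\le AX_t\sqrt{\theta_t}\le Ax\sqrt{T/u}. \tag{14}
$$
Hence $\mathbb EI_{\tau\wedge\zeta_j}=\mathbb EY_{\tau\wedge\zeta_j}-c$ is bounded above, and $\mathbb EI_\tau<\infty$.

Taking $Z'=Z$ in (7) gives $\mathbb EU^\star(Z_{\tau\wedge\zeta_j})=U^\star(z)$. These variables are uniformly bounded by (5) and (14), and they tend to $0$ off $\mathcal E$. Thus $\mathbb E[U^\star(Z_\tau);\mathcal E]=U^\star(z)$.

Consequently, any policy that follows $\pi^\star$ up to $\tau$, and trades no further off $\mathcal E$, satisfies
$$
\mathbb E(c+C_\infty)^+-U^\star(z)=\mathbb E\big[(c+C_\infty)^+-U^\star(Z_\tau);\mathcal E\big]. \tag{15}
$$

*The inequality for $D^+$.* We may assume that its right side is finite. Take a sequence $(\pi^i)$ that is $L^p$-dense in $\Pi_1(0)$. The policies
$$
t\mapsto x'/S+\pi^i_{t/S}\big(S^{-1/2}W_{S\,\cdot}\big),\qquad t\le S,
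$$
are dense in $\Pi_S(x')$. For each $i$, the objective $\mathbb E(c'+C_\infty)^+$ is continuous in $(S,x',c')$, and $U_S(x',c')$ is the infimum of these objectives. Hence $U$ and $D^\pm$ are jointly upper semicontinuous, and the first $\varepsilon$-optimal index is a Borel function of $(S,x',c')$.

On $\mathcal E$, continue after $\tau$ with the policy selected for $(T-\tau,Z_\tau)$, driven by $W_{\tau+\cdot}-W_\tau$. Its conditional expected impact cost is at most $U_{T-\tau}(Z_\tau)+\varepsilon-Y_\tau$, which is integrable on $\mathcal E$. The combined policy thus lies in $\Pi_T(x)$. Apply (15) and let $\varepsilon\downarrow0$.

*The inequality for $D^-$.* Let $\pi'\in\Pi_T(x')$ and $\tau_j=\tau\wedge\zeta_j<T$. Conditionally on $\mathcal F_{\tau_j}$, the later increments of $W$ form a Brownian motion. With the past frozen, the remainder of $\pi'$ almost surely belongs to $\Pi_{T-\tau_j}(X'_{\tau_j})$. Therefore
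$$
\begin{aligned}
\mathbb E(c'+C'_\infty)^+&\ge\mathbb EU_{T-\tau_j}(Z'_{\tau_j})\ge\mathbb E\big[\ell_{Z_{\tau_j}}(Z'_{\tau_j})+D^-_{T-\tau_j}(Z_{\tau_j})\big]\\
&\ge\ell_z(z')+\mathbb E[D^-_{T-\tau}(Z_\tau);\tau\le\zeta_j],
\end{aligned}
$$
where the last step uses (7) and $D^-\ge0$. Let $j\to\infty$, and take the infimum over $\pi'$ and $z'$. ∎

## B. Proofs for §4

### B.1 Estimates at the switching time

Write $\Psi_t=\Psi(X_t,Q_t)$. Since $\chi\Psi=x^p\theta^{\alpha+1-p}$, on $\mathcal E$ we have
$$
X_\tau^p\theta_\tau^{1-p}=u^\alpha\chi(Q_\tau)\,\Psi_\tau\,(T-\tau)^{-\alpha}. \tag{16}
$$
The ratio $\psi/v$ is bounded near $0$, because $\psi$ is convex and $v$ is concave. Near $1$ it is of order $h^\alpha$, because $v=qh^{1-p}/m$. Hence
$$
\Psi\le AV^\star\,(x^n+\theta)^\alpha . \tag{17}
$$

**Lemma 2.** *If $0<u<R$, then $\mathbb E[\Psi_\tau;\mathcal E]=\Psi_0$. There is $u_0\ge1/n$, depending only on $p$, such that for $u_0\le u<R$:*

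(i) *$X_t^n/(T-t)$ is nonincreasing on $[0,\tau)$, and $h(Q_\tau)\ge R/u$ on $\mathcal E$;*

(ii) $\Psi_0T^{-\alpha}\le\mathbb E[\Psi_\tau(T-\tau)^{-\alpha};\mathcal E]\le(1+A/u)\,\Psi_0T^{-\alpha}$.

*Proof.* By (17), the local martingale $\Psi_t$ is bounded on $[0,\tau)$ and tends to $0$ off $\mathcal E$. This proves the first assertion and the lower bound in (ii).

Put $S=T-t$. Before $\tau$ we have $\theta_t<S/u$. So for $u\ge1/n$,
$$
\frac d{dt}\log\frac{X_t^n}S=-\frac n{\theta_t}+\frac1S\le0 .
$$
On $\mathcal E$ it follows that $h(Q_\tau)=(T-\tau)/(uX_\tau^n)\ge T/(ux^n)\ge R/u$, which proves (i). It also follows that
$$
X_t^n+\theta_t\le2S/u\qquad(t<\tau). \tag{18}
$$

For the upper bound in (ii), let $\Theta=x^n(y^{-\nu}-b_1)$, where $y=1-q$ and $b_1\ge0$. By (4),
$$
\mathcal L\Theta=(v'')^{-2}\Big[\tfrac12\nu(\nu+1)y^{-\nu-2}-n\rho\,(y^{-\nu}-b_1)\Big].
$$
Near $q=1$ we have $(v'')^2\asymp y^{-\nu-2}$, and $\frac12\nu(\nu+1)>1-n>n\rho_1$. So $\mathcal L\Theta$ is bounded away from zero and positive on some interval $[q_1,1)$, with $q_1$ independent of $b_1$. Choose $b_1=1+(1-q_1)^{-\nu}$. For $q\le q_1$ we then have
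$$
\mathcal L\Theta\ge n\rho/(v'')^2=n/h(q)\ge n/h(q_1).
$$
After multiplying $\Theta$ by a constant, we have $\mathcal L\Theta\ge1$ and $|\Theta|\le A(x^n+\theta)$. Since $\mathcal L\Psi=0$ and $\Psi_q\Theta_q\ge0$, it follows that $\mathcal L(\Psi\Theta)\ge\Psi$.

The process $H_t=\Psi_tS^{-\alpha}(1-2\alpha\Theta_t/S)$ therefore has drift at most
$$
\alpha\Psi_tS^{-\alpha-1}\big[-1+2(\alpha+1)|\Theta_t|/S\big].
$$
By (18), $|\Theta_t|/S\le A/u$ before $\tau$. For $u_0$ large, $H$ is thus a positive local supermartingale on $[0,\tau)$. Fatou's lemma gives $\mathbb E[H_\tau;\mathcal E]\le H_0$. The same bound on $|\Theta|/S$, applied at times $0$ and $\tau$, gives (ii). ∎

### B.2 Proofs of Lemma 1, Theorem 3 and Theorem 1(a)

*Proof of Lemma 1.* The equation for $(X,N)$ has a unique strong solution until $S'=S\wedge\inf\{t:N_t=0\}$. Before that time, $0<X_t\le x(1-t/S)$. Let $F=X^{3p-2}N^{2-2p}$. By Itô's formula its drift is at most
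$$
\big[-p(3p-2)+(p-1)(2p-1)\big]\Big(\frac{X^3}{N^2}\Big)^p\le-\Big(\frac{X^3}{N^2}\Big)^p .
$$
So $F$ is a nonnegative local supermartingale. It has bounded paths, and
$$
\mathbb E\int_0^{S'}(X^3/N^2)^p\,dt\le F_0 .
$$
Boundedness of the paths forces $X\to0$ whenever $N\to0$, so $X_{S'}=0$ in all cases. The cost bound follows from the last display and $X_t/(S-t)\le x/S$. ∎

*Upper bound.* Take $u=u_0$. By Lemma 2(i) and Proposition 1(ii), we can choose $R_0>u_0$ so that, for $R\ge R_0$, on $\mathcal E$,
$$
Y_\tau\ge\tfrac12c_*X_\tau\sqrt{\theta_\tau}>0,\qquad \chi(Q_\tau)\le2 .
$$
Lemma 1 then applies with $S=u_0\theta_\tau$. The conditional expected impact cost after $\tau$ is at most $AX_\tau^p\theta_\tau^{1-p}$. By (16) and Lemma 2(ii), this has expectation at most $A\Psi_0T^{-\alpha}$ on $\mathcal E$. In particular $\hat\pi\in\Pi_T(x)$.

The finishing rule keeps the later gain at most $Y_\tau$, so $c+\hat C_\infty\ge0$. On $\mathcal E$, the conditional mean of $(c+\hat C_\infty)^+$ therefore equals $Y_\tau$ plus the conditional expected impact cost. Since $U^\star(Z_\tau)\ge Y_\tau$, (15) gives
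$$
D_T^+(z)\le\mathbb E(c+\hat C_\infty)^+-U^\star(z)\le A\Psi_0T^{-\alpha}\qquad(R\ge R_0). \tag{19}
$$
The middle term is at least $\operatorname{S-CVaR}_q[\hat C_\infty]-V^\star(x,q)$, because $U^\star(z)=V^\star(x,q)+qc$.

By (8), $U^\star\le U_\infty\le U_T$ for $x>0$. Letting $T\to\infty$ in (19) gives $U_\infty=U^\star$ there, and so $V_\infty=V^\star$. This proves Theorem 1(a) and the upper bound in Theorem 3.

*Lower bound.* Jensen's inequality gives $U_S(x',c')\ge q\,(c'+|x'|^pS^{1-p}/p)$. Subtracting $\ell_z$ and minimizing over $x'$,
$$
D_S^-(z)\ge(m-1)V^\star-\frac SrV^\star_xf=V^\star\Big(m-1-\frac{mS}{r\theta}\Big).
$$
Use (10) with $u=u_1:=r(m-1)/(2m)$, which is less than $1$. On $\mathcal E$ we then have
$$
D^-_{T-\tau}(Z_\tau)\ge\tfrac{m-1}2V^\star(X_\tau,Q_\tau),\qquad X_\tau^n+\theta_\tau\le2T/u_1 .
$$
By (11), (17) and the first assertion of Lemma 2,
$$
D_T^-(z)\ge A^{-1}T^{-\alpha}\,\mathbb E[\Psi_\tau;\mathcal E]=A^{-1}\Psi_0T^{-\alpha}.
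$$
Together with (9), this is the lower bound in Theorem 3.

*Admissibility in the sense of MMM.* Let $p=2$. The position stays in $[0,x]$ and vanishes after $T$, so it remains to show $\mathbb EI_T^2<\infty$. By (14), $I_\tau=Y_\tau-c+M_\tau$ is square integrable.

On $\mathcal E$, Lemma 2(i) gives $X_\tau^2/(T-\tau)\le x^2/T$. This bounds the integrated square of the first term of (12). It also bounds the initial value of $F=X^4/N^2$ in the finishing phase: $F_0\le Ax^2/T$.

For the second term of (12), put $\phi=X^6/N^4$ during that phase. We have $\mathbb E[\int_t^{S'}\phi\mid\mathcal F_t]\le F_t$, and the drift of $F^2$ is at most $-6F\phi$. Hence
$$
\mathbb E\Big(\int\phi\Big)^2\le2\,\mathbb E\int F\phi\le\tfrac13\mathbb EF_0^2<\infty .\qquad∎
$$

### B.3 Proof of Theorem 1(b) and (c)

*Step 1: the boundary-layer problem.* For $\delta>0$ and $S\in(0,\infty]$, define the convex function
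$$
G_S^\delta(x,c)=\inf_{\pi\in\Pi_S(x)}\mathbb E\max\{I_\infty,\ (M_\infty-c)/\delta\}.
$$
Since $(c+I-M)^+=\max\{I,M-c\}+c-M$, we have $G_S^1=U_S-c$. Rescaling position by $\xi>0$ and time by $t>0$ gives
$$
G^\delta_{tS}(\xi x,\xi\sqrt t\,c)=\xi^pt^{1-p}\,G_S^{\delta'}(x,c),\qquad \delta'=\delta\,\xi^{p-1}t^{1/2-p}. \tag{20}
$$

Because $I\ge0$, the function $G_S^\delta$ increases as $\delta\downarrow0$. By Lemma 1 it stays bounded at each point of $(0,\infty)^2$. By convexity it converges there locally uniformly, to a convex function $G_S^0$. This limit satisfies (20) with $\delta=\delta'=0$.

For $S<\infty$ and $x,c>0$,
$$
G_S^0(x,c)=\inf\{\mathbb EI_S:\ \pi\in\Pi_S(x),\ M_S\le c\}. \tag{21}
$$
The inequality "$\le$" is immediate. For the converse, $\delta$-optimal policies for $G_S^\delta$ satisfy $\mathbb EI_S\le G_S^0+\delta$ and $\mathbb E(M_S-c)^+=O(\delta)$. A subsequence converges weakly in $L^p$ to a member of $\Pi_S(x)$. Both functionals are convex and continuous, hence weakly lower semicontinuous. This proves (21).

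*Step 2: the rescaled gaps.* Apply (20) with $\delta=1$, $\xi=x$ and $t=\theta(x,q)$. Put
$$
\delta_q=h(q)^{1/2-p},\qquad z_q=\Big(1,-\frac{v'(q)}{\sqrt{h(q)}}\Big),\qquad \ell^q(x',c')=\frac qm+q(x'-1)-\frac{1-q}{\delta_q}\,c' .
$$
Since $V^\star=(q/m)\,x^p\theta^{1-p}$, the rescaling sends $z$ to $z_q$ and $\ell_z(x',c')-c'$ to $\ell^q$. Therefore
$$
D^\pm_{u\theta}(z)=x^p\theta^{1-p}\,d^\pm(u,q), \tag{22}
$$
where
$$
d^+(u,q)=(G_u^{\delta_q}-\ell^q)(z_q),\qquad d^-(u,q)=\inf_{\mathbb R^2}\,(G_u^{\delta_q}-\ell^q).
$$
As $q\uparrow1$, Proposition 1(ii) gives $\delta_q\to0$, $z_q\to z_*=(1,c_*)$ and $-(1-q)v'/v\to n$. Hence
$$
\ell^q(x',c')\to\ell^*(x',c')=\frac1m+(x'-1)-\frac nm\,\frac{c'}{c_*}.
$$

Because $U_\infty=U^\star$, we have $G_\infty^{\delta_q}(z_q)=\ell^q(z_q)$. In the limit,
$$
G^0_\infty(z_*)=\frac{1-n}m=\frac1{3p-2}.
$$
Define
$$
e(u)=G_u^0(z_*)-\frac1{3p-2}.
$$
This function is nonnegative and nonincreasing, and
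$$
\lim_{q\uparrow1}d^+(u,q)=e(u). \tag{23}
$$
For $T=u\theta$ we have $R=uh/(1+h)\to u$ as $q\uparrow1$. So (19) gives $e(u)\le Au^{-\alpha}$ for $u>R_0$. In particular, $e(u)\to0$.

For $x',c'>0$, apply (20) with $\delta=0$, $\xi=x'$ and $t=(c'/(c_*x'))^2$. This gives
$$
G_\infty^0(x',c')=\frac{x'^{\,3p-2}(c_*/c')^{2p-2}}{3p-2},\qquad (G_u^0-G^0_\infty)(x',c')=x'^{\,p}\,t^{1-p}\,e(u/t). \tag{24}
$$
The first function has a positive definite Hessian, since $3p-2>(2p-2)+1$. Its tangent plane at $z_*$ is $\ell^*$.

*Step 3: comparison of the two gaps.* Fix $\kappa\in(0,1)$. Choose a closed disc $\mathcal B\subset(0,\infty)^2$, centered at $z_*$, on which $x'^{\,p}t^{1-p}\ge1-\kappa$ and $1/t\le1+\kappa$. By strict convexity,
$$
\beta:=\min_{\partial\mathcal B}\,(G^0_\infty-\ell^*)>0 .
$$
Let $u$ be so large that $e(u)<\beta$. Then $G_u^0-\ell^*$ is smaller at $z_*$ than anywhere on $\partial\mathcal B$. By uniform convergence, the same holds for $G_u^{\delta_q}-\ell^q$ when $q$ is near $1$.

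The latter function is convex on $\mathbb R^2$, so its global infimum is attained in $\mathcal B$. By (24) and $G^0_\infty\ge\ell^*$,
$$
\lim_{q\uparrow1}d^-(u,q)=\min_{\mathcal B}\,(G_u^0-\ell^*)\ge(1-\kappa)\,e\big((1+\kappa)u\big). \tag{25}
$$

*Step 4: conclusion.* Let $\underline K$ and $\overline K$ be the lower and upper limits of
$$
T^\alpha\,\frac{V_T(x,q)-V^\star(x,q)}{\Psi(x,q)}
$$
as $R\to\infty$, taken jointly over all $(T,x,q)$. By Theorem 3, $0<\underline K\le\overline K<\infty$.

Fix a large $u$. By (16) and (22), on $\mathcal E$,
$$
D^\pm_{T-\tau}(Z_\tau)=u^\alpha\,d^\pm(u,Q_\tau)\,\chi(Q_\tau)\,\Psi_\tau\,(T-\tau)^{-\alpha}.
$$
By Lemma 2(i), $Q_\tau\to1$ uniformly on $\mathcal E$ as $R\to\infty$. Combining (9), (11), (23), (25) and Lemma 2(ii), we obtain
$$
(1-\kappa)\,u^\alpha e\big((1+\kappa)u\big)\ \le\ \underline K\ \le\ \overline K\ \le\ (1+A/u)\,u^\alpha e(u).
$$
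Take the upper limit as $u\to\infty$ on the left and the lower limit on the right. Then let $\kappa\downarrow0$. The result is
$$
\limsup_{u\to\infty}u^\alpha e(u)\ \le\ \underline K\ \le\ \overline K\ \le\ \liminf_{u\to\infty}u^\alpha e(u).
$$
All four quantities thus equal one number $K\in(0,\infty)$. With (21), this proves (c).

Finally, $1+h(q)\asymp(1-q)^{-\nu}$ on $(0,1)$. So $R\to\infty$ is equivalent to $(1-q)^\nu T/x^n\to\infty$. Restoring the units of §2.2 gives (b). ∎

### B.4 Proof of Theorem 2

Recall that $c=-x^mv'(q)$. By (5) and (8), every policy in $\Pi_\infty(x)$ satisfies
$$
\mathbb E(c+C_\infty)^+\ge U^\star(z)>0. \tag{26}
$$

*Claim (a).* Under $\pi^\star$ the position is positive before $\zeta$ and tends to $0$ at $\zeta$. So $\zeta$ is the completion time. Proposition 2 gives $\mathbb P(\zeta<\infty)=1-q$ and $C^\star_\infty=-c$. This violates (26), so $\pi^\star$ is not admissible.

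*Claim (b).* Let $c_i$ attain the minimum in the Rockafellar–Uryasev formula for $C^i_\infty$. Then
$$
U^\star(x,c_i)-qc_i\le\operatorname{S-CVaR}_q[C^i_\infty]\to V^\star(x,q).
$$
The convex function $c'\mapsto U^\star(x,c')-qc'$ has minimum $V^\star(x,q)$, attained only at $c$. Hence $c_i\to c$. With $Y^i=c+C^i$, it follows that $\mathbb E(Y^i_\infty)^+\to U^\star(z)$.

Fix a large $j$. By (8), $\mathbb E\int_0^{\zeta_j}B(\pi^i,\pi^\star)\,dt\to0$. On $[0,\zeta_j]$ the rate $\pi^\star$ lies in a fixed compact subset of $(0,\infty)$. So for each $\varepsilon>0$, $|\pi^i-\pi^\star|$ is at most $\varepsilon$ plus a constant times $B(\pi^i,\pi^\star)$. Thus $\mathbb E\int_0^{\zeta_j}|\pi^i-\pi^\star|\,dt\to0$.

The impact costs at $\zeta_j$ then converge in $L^1$ by the definition of $B$, and the gains converge in $L^1$ by BDG. So $Y^i_{\zeta_j}\to Y_{\zeta_j}$ in $L^1$.

Put $P^i=\mathbb E[(Y^i_\infty)^+\mid\mathcal F_{\zeta_j}]-(Y^i_{\zeta_j})^+$. Since $Y^i$ is a uniformly integrable submartingale,
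$$
P^i\ge0,\qquad \mathbb E\big[|Y^i_\infty|\mid\mathcal F_{\zeta_j}\big]\le2P^i+|Y^i_{\zeta_j}| .
$$
By (7) with $Z'=Z$, and then by (5),
$$
\lim_i\mathbb EP^i=\mathbb E\big[U^\star(Z_{\zeta_j})-Y_{\zeta_j}^+\big]\le\|v\|_\infty\,\mathbb EX_{\zeta_j}^m .
$$
Consequently,
$$
\limsup_i\mathbb E\big[|Y^i_\infty|\wedge1\big]\le2\|v\|_\infty\,\mathbb EX^m_{\zeta_j}+\mathbb E\big[|Y_{\zeta_j}|\wedge1\big].
$$
By Proposition 2, the right side tends to $0$ as $j\to\infty$. Hence $C^i_\infty\to-c$ in probability.

The means are bounded, because $0\le q\,\mathbb EC^i_\infty\le\operatorname{S-CVaR}_q[C^i_\infty]$. A subsequence with bounded variances would therefore be uniformly integrable. Along it, $\mathbb E(Y^i_\infty)^+\to0$, contradicting (26).

*Claim (c).* Applying (b) to a constant sequence shows that a minimizer would have $C_\infty=-c$ almost surely. This contradicts (26). ∎

## C. Proof for §5

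*Proof of Proposition 5.* Take $j$ so large that $x>1/j$ and $1/j<q<1-1/j$. Let $T_j$ be the time at which $\pi^{(j)}$ switches. It is bounded, because the selling rate before $T_j$ is bounded away from zero.

Apply Proposition 1(iii) with $a=1$. For $p=2$ we have $\mu_1(\mu_1+1)=1/3$, so $\mu_1<1/3$. By (4), $X\psi_1(Q)$ is a bounded martingale up to $T_j$, and this property does not depend on the choice of units. Since $\psi_1$ is increasing,
$$
x\psi_1(q)\le\psi_1(1-1/j)\,\mathbb EX_{T_j}=O(j^{1/3})\,\mathbb EX_{T_j}.
$$

Given $\mathcal F_{T_j}$, the total cost $C=C^{(j)}_\infty$ is Gaussian with variance $\sigma^2X_{T_j}^2\,j/2$. So for every $c'\in\mathbb R$,
$$
\mathbb E|c'+C|\ge\tfrac12\sigma\sqrt j\;\mathbb EX_{T_j}.
$$
Since $\mathbb EC\ge0$, we also have
$$
\mathbb E(c'+C)^+-qc'=q\,\mathbb EC+\mathbb E\big[(1-q)(c'+C)^++q(c'+C)^-\big]\ge\min(q,1-q)\,\mathbb E|c'+C| .
$$
Hence, for all large $j$, $\operatorname{S-CVaR}_q[C^{(j)}_\infty]$ is at least a positive constant times $j^{1/6}$. ∎
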